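# SGD with Sketched Gradients in Arbitrary Norms: Compressibility and Factorization through ℓ₁

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization when only $m$ linear measurements of each stochastic gradient can be observed. We show that the cost of this restriction is governed by a quantity $\Lambda$, the *$\ell_1$-width*, which comes from factorizing linear maps through $\ell_1$. It agrees with the Gaussian width of the constraint set for Euclidean gradients, up to a logarithm, and can be polynomially smaller for other norms.

Let the constraint set be any origin-symmetric convex body in $\mathbb R^d$, and let the gradients have a bounded fourth moment in any norm. Suppose that the noise distribution does not depend on the query point and that the number of queries $T$ exceeds a fixed polynomial in $d$. Write $R/\sqrt T$ for the uncompressed rate. We prove that every adaptive algorithm has worst-case error $\Omega((R+\Lambda/(m\log d))/\sqrt T)$. We also give an algorithm with error $O((R+\Lambda\log^{5/2}d/\sqrt m)/\sqrt T)$ once $m$ is of order at least $\log^3d$. Neither power of $m$ can be improved. Hence sketches of polylogarithmic size preserve the uncompressed rate if and only if $\Lambda/R$ is polylogarithmic.

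For query-dependent noise, the upper bound loses a factor depending only on the constraint set, which is $O(\sqrt{\log d})$ for all $\ell_p$ and Schatten balls. As applications, we characterize the gradient norms that are compressible over every symmetric constraint set under query-independent noise, and we separate linear sketching exponentially from sparsification.

## 1 INTRODUCTION

Consider the problem

$$\min_{w\in\mathcal C}F(w),\tag{1}$$

where $F$ is convex and is accessible only through stochastic subgradients $\hat g$. In the compressed gradient model of Kasiviswanathan [2021], the algorithm chooses a matrix $\Phi\in\mathbb R^{m\times d}$ and sees only $\Phi\hat g$. Linear compression is useful because sketches from different clients can be added before they are decoded.

That work ties the required dimension $m$ to the Gaussian width of $\mathcal C$. It ends by asking whether such a link between geometry and compression is inherent to all first-order methods. Its gradients are bounded in the Euclidean norm, and it explicitly leaves mirror descent aside. A full answer must allow other gradient norms, since these are the reason for using methods other than SGD. It must also cover algorithms that adapt their sketches and decode them nonlinearly.

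We show that there is a geometric parameter that constrains all such algorithms, and that in general it is not the Gaussian width.

### 1.1 OUR RESULTS

Let $\mathcal C$ and $\mathcal K$ be origin-symmetric convex bodies, and assume $\mathbb E\|\hat g\|_{\mathcal K}^4\le1$. We call the noise *additive* if its unknown distribution is the same at every query point. Section 1.3 defines two parameters of the pair $(\mathcal C,\mathcal K)$: a type constant $R$ and the $\ell_1$-width $\Lambda$. The following statements assume that $T$ exceeds a fixed polynomial in $d$. The upper bounds also assume $m\ge m_0$, where $m_0=O(\log^3d)$.

**(a) Every Pair of Norms.** With additive noise, the minimax error satisfies

$$\Omega\left(R+\frac{\Lambda}{m\log d}\right)\ \le\ \sqrt T\cdot\text{error}\ \le\ O\left(R+\frac{\Lambda\log^{5/2}d}{\sqrt m}\right)$$

(Theorem 2.2). No smoothness of $F$ is needed. For polylogarithmic $m\ge m_0$, the rate is therefore $\Lambda/\sqrt T$ up to logarithms. The smallest sketch that preserves the uncompressed rate has size between $\Lambda/R$ and $(\Lambda/R)^2$, up to logarithms. Both extremes occur (Proposition 2.6).

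**(b) Query-Dependent Noise.** The lower bound continues to hold. The upper bound holds with an extra factor $\tau(\mathcal C)$, for every gradient norm (Theorem 2.4). This factor is $O(\sqrt{\log d})$ for all $\ell_p$ and Schatten balls, and for symmetric polytopes with polynomially many vertices or facets.

| Constraint set | Gradient norm | Gaussian width | $R$ | $\Lambda$ |
|---|---|---|---|---|
| any symmetric body | Euclidean | $\omega$ | at most $\omega$ | $\omega$ |
| cube | $\ell_1$ | $d$ | $\sqrt d$ | $\sqrt d$ |
| $n\times n$ spectral ball | nuclear | $n^{3/2}$ | $\sqrt n$ | $n^{3/2}$ |
| Euclidean ball | $\ell_1$ | $\sqrt d$ | $1$ | $1$ |
| Euclidean ball | Kashin polytope (Section 2.2) | $\sqrt d$ | $1$ | $\sqrt d$ |

Table 1: Values of the parameters, up to logarithmic factors. They are derived in Appendices A and B.5.

The two bounds come from the two sides of one duality. If a linear map factors cheaply through $\ell_1$, then a small sketch estimates it without bias. If it does not, duality supplies a distribution on $\mathcal K$ whose one-dimensional marginals are large in $L_1$. We turn that distribution into a truncated 1-stable noise. This noise has norm $O(\log d)$, yet it hides a signal from *every* low-dimensional sketch (Lemma 2.5).

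**Applications.**

(i) *Universally compressible norms.* With additive noise, a gradient norm admits polylogarithmic lossless sketches over all symmetric constraint sets exactly when every linear map from it to Euclidean space factors through $\ell_1$ with polylogarithmic loss. The transportation norm of every finite metric space has this property (Corollary 3.1).

(ii) *Distributed SGD.* On one problem, sending one scalar and one index per gradient preserves the uncompressed rate, while linear sketches need $\Omega(\sqrt d/\log d)$ real numbers (Corollary 3.2).

These are bounds on oracle complexity. We make no claim about running time for general bodies.

### 1.2 RELATED WORK

**Compressed Gradients.** We use the oracle of Kasiviswanathan [2021], but none of that paper's lemmas. Sketches with nonlinear decoding were used for distributed SGD by Ivkin et al. [2019] and Rothchild et al. [2020]. Duchi et al. [2015] obtain the rate $\sqrt{d/(mT)}$ on the Euclidean ball from $m$ function values per sample. Mayekar and Tyagi [2020] determine, up to logarithms, the number of bits that preserves the uncompressed rate in $\ell_p$ geometry. Acharya et al. [2021] give lower bounds for adaptive quantizers and coordinate sampling. These results concern particular geometries, whereas ours concern arbitrary pairs of norms.

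**Sketching and Embeddings.** The closest result in spirit is that of Andoni et al. [2015]. They prove that a norm can be estimated from a constant-size sketch exactly when it embeds into $\ell_{1-\varepsilon}$ with constant distortion. Their task is to estimate one distance, and their proof uses communication complexity. Our task is to accumulate a weak vector signal over many noisy, real-valued sketches. Stable distributions are a standard tool for *building* sketches [Indyk, 2006]. Here they give the lower bound.

**Borrowed Techniques.** The duality for factorization through $L_1$ is classical; see Pisier [1986]. So is the role of type constants in uncompressed learning; see Srebro et al. [2011]. Our basic estimator is a form of $\ell_1$ sampling [Monemizadeh and Woodruff, 2010] built on the recursive subsampling of Braverman and Ostrovsky [2013]. Multilevel debiasing of compressors also appears in Zukerman et al. [2025]. Choosing measurements to minimize a Gaussian width follows Katz-Samuels et al. [2020]. Our optimizer combines Gaussian smoothing [Abernethy et al., 2014] with the quadratic terms of the online Newton step [Hazan et al., 2007].

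### 1.3 PRELIMINARIES

**Notation.** Throughout, $d\ge2$, and $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean norm, $B_p$ for the $\ell_p$ ball, and $\|\cdot\|_{\mathcal K}$ for the norm with unit ball $\mathcal K$. The Schatten quantity $\|X\|_{S_p}$ is the $\ell_p$ (quasi-)norm of the singular values of $X$. The letter $Z$ denotes a standard Gaussian vector.

Let $h(x)=\max_{w\in\mathcal C}\langle x,w\rangle$, and put $\omega(\Sigma)=\mathbb E\,h(\Sigma^{1/2}Z)$ for $\Sigma\succeq0$. Thus $\omega(I)$ is the Gaussian width of $\mathcal C$. The function $\omega$ is monotone and subadditive, and $\mathbb E\,h(\Sigma^{1/2}Z)^2=O(\omega(\Sigma)^2)$. Define

$$R=\max_\mu\ \omega\big(\mathbb E_{x\sim\mu}\,xx^\top\big),$$

where $\mu$ ranges over probability measures on $\mathcal K$.

**The $\ell_1$-width.** For $U\in\mathbb R^{d\times d}$, let $r(U)=\max_{x\in\mathcal K}\|Ux\|$. The cost of factoring $U$ through $\ell_1$ is

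$$\gamma(U)=\inf\Big\{\max_{x\in\mathcal K}\|Lx\|_1\ :\ U=BL,\ \text{every column of $B$ has Euclidean norm at most }1\Big\}.$$

The inner dimension is any finite number. Clearly $r\le\gamma$.

Let $\mathcal V$ be the set of $V\in\mathbb R^{d\times d}$ for which some probability measure $\mu$ on $\mathcal K$ satisfies

$$\|V^\top a\|\le\mathbb E_{x\sim\mu}|\langle a,x\rangle|\qquad\text{for all }a\in\mathbb R^d.\tag{2}$$

This set is the dual unit ball of $\gamma$ (Lemma A.1). Call $A\in\mathbb R^{d\times d}$ *admissible* if $\mathbb E\|AZ\|_{\mathcal C}^2\le1$.

**Definition 1 ($\ell_1$-width).**
$$\Lambda=\max\big\{\|V^\top A\|_{S_{2/3}}\ :\ V\in\mathcal V,\ A\text{ admissible}\big\}.$$

If $\mathcal C$ is the ellipsoid $U^\top B_2$, then $\Lambda=\gamma(U)$ (Lemma A.2). The problem and both parameters are invariant under the change of coordinates $x\mapsto Gx$, $w\mapsto G^{-\top}w$. We often use *Auerbach coordinates*, in which $B_1\subseteq\mathcal K\subseteq B_\infty$.

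## 2 SGD WITH SKETCHED GRADIENTS

**Definition 2 (Compressed oracle).** A query consists of $w\in\mathcal C$ and $\Phi\in\mathbb R^{m\times d}$. The oracle draws a fresh vector $\hat g$ whose distribution depends only on $w$, and returns $\Phi\hat g$. The mean $g(w)=\mathbb E\hat g$ is a subgradient of $F$ at $w$, and $\mathbb E\|\hat g\|_{\mathcal K}^4\le1$. The noise is *additive* if the distribution of $\hat g-g(w)$ does not depend on $w$.

An algorithm makes $T$ adaptive, possibly randomized queries and outputs $\hat w\in\mathcal C$. Let $\mathcal E_m(T)$ be the minimax value of $\mathbb EF(\hat w)-\min_{\mathcal C}F$ over convex objectives and such oracles. Let $\mathcal E_m^{\rm add}(T)\le\mathcal E_m(T)$ be the value for additive noise.

Our basic estimator uses a factorization $U=BL$ with $U$ invertible and inner dimension $N=2^J$. It also uses a fixed compressed sensing matrix $\Theta$. Both are specified in Appendix B.1. We write $y|_{\mathcal S}$ for $y$ with the entries outside $\mathcal S$ set to zero.

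---

**Algorithm FactorSketch**

**Input:** Matrices $U=BL$ and $\Theta$, and one linear sketch of an unknown vector $g$.

1. Let $\mathcal S_0=[N]$. For $j<J$, let $\mathcal S_{j+1}$ be a uniformly random half of $\mathcal S_j$.
2. With $y_j=2^j(Lg)|_{\mathcal S_j}$, request $\Theta y_0,\dots,\Theta y_{J-1}$ and the one remaining entry of $y_J$.
3. For $j<J$, minimize $\|z\|_1$ subject to $\Theta z=\Theta y_j$. Let $\hat y_j$ be the solution restricted to $\mathcal S_j$.
4. Set $\tilde y=y_J+\sum_{j<J}(\hat y_j-2\hat y_j|_{\mathcal S_{j+1}})$ and return $U^{-1}B\tilde y$.

---

**Lemma 2.1.** *There is $m_0=O(\log^3d)$ such that, for every $U\in\mathbb R^{d\times d}$, some randomized estimator $\mathcal D_U(g)$ uses $m_0$ nonadaptive linear measurements of $g$ and satisfies, for all $g$,*

$$\mathbb E\mathcal D_U(g)=g,\qquad\mathbb E\|U\mathcal D_U(g)\|^2=O\big(\gamma(U)^2\|g\|_{\mathcal K}^2\big),\qquad\|\mathcal D_U(g)\|_{\mathcal K}\le d^{O(1)}\|g\|_{\mathcal K}.$$

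### 2.1 CONVERGENCE ANALYSIS

Below, $c$ is a sufficiently large absolute constant.

**Theorem 2.2.** *Let $\mathcal C$ and $\mathcal K$ be origin-symmetric convex bodies, and let $T\ge d^c$.*

1. *[Lower Bound] For every $m\ge1$,*
$$\mathcal E_m^{\rm add}(T)=\Omega\left(\frac1{\sqrt T}\Big(R+\frac\Lambda{m\log d}\Big)\right).$$
2. *[Upper Bound] For every $m\ge m_0$,*
$$\mathcal E_m^{\rm add}(T)=O\left(\frac1{\sqrt T}\Big(R+\frac{\Lambda\log^{5/2}d}{\sqrt m}\Big)\right).$$

*Moreover, $R=O(\Lambda\log d)$.*

A single estimator $\mathcal D_U$ controls a single quadratic form, while the error on $\mathcal C$ depends on the width of the entire noise covariance. The algorithm therefore mixes estimators. At each step of its setup, either a new estimator reduces that width, or duality certifies that the width is already $O(\Lambda\log d)$.

Fix a sufficiently large absolute constant $c_1$. Define the *lossless dimension* $m^\star(\mathcal C,\mathcal K)$ as the least $m$ with $\limsup_{T\to\infty}\sqrt T\,\mathcal E_m^{\rm add}(T)\le c_1R$. Theorem 2.2 immediately gives the following.

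**Corollary 2.3.** *For every pair of origin-symmetric convex bodies,*
$$\Omega\left(\frac{\Lambda}{R\log d}\right)\le m^\star(\mathcal C,\mathcal K)\le O\left(\frac{\Lambda^2}{R^2}\log^5d\right).$$

**Query-Dependent Noise.** Let $\tau_1^2$ be the maximum of $\mathbb E\|W^{1/2}Z\|_{\mathcal C}^2$ over $W\in\operatorname{conv}\{ww^\top:w\in\mathcal C\}$. Thus $\tau_1$ is the Gaussian type-2 constant of $\|\cdot\|_{\mathcal C}$. Let $\tau_2^2$ be the infimum of $\max_{\mathcal C}\Psi-\min_{\mathcal C}\Psi$ over continuous functions $\Psi$ that are 1-strongly convex for $\|\cdot\|_{\mathcal C}$. Put $\tau(\mathcal C)=\min\{\tau_1,\tau_2\}$.

Standard estimates (see Ball et al. [1994]) give $\tau_1=O(\sqrt{\log d})$ for $\ell_p$ and Schatten-$p$ balls with $p\ge2$, and $\tau_2=O(\sqrt{\log d})$ for $p\le2$. Passing to sections and images gives the same bounds for symmetric polytopes with $d^{O(1)}$ facets or vertices, respectively.

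**Theorem 2.4.** *For origin-symmetric convex bodies $\mathcal C,\mathcal K$, every $m\ge m_0$ and every $T\ge d^c$,*
$$\mathcal E_m(T)=O\left(\frac{\tau(\mathcal C)}{\sqrt T}\Big(R+\frac{\Lambda\log^{5/2}d}{\sqrt m}\Big)\right).$$
*With $\tau_1$ in place of $\tau$, the bound holds for all $T\ge1$.*

### 2.2 THE LOWER BOUND AND ITS TIGHTNESS

Suppose that $\Phi$ has linearly independent rows and that $\Sigma\succ0$. The Fisher information about $\theta$ in the observation $\Phi(\theta+\Sigma^{1/2}Z)$ is

$$M(\Phi,\Sigma)=\Phi^\top(\Phi\Sigma\Phi^\top)^{-1}\Phi.$$

The main step of the lower bound is to choose $\Sigma$ at random.

**Lemma 2.5.** *For every $V\in\mathcal V$ there is a random $\Sigma\succ0$, independent of $Z$, such that $\mathbb E\|\Sigma^{1/2}Z\|_{\mathcal K}^4=O(\log^4d)$ and*
$$\mathbb E\operatorname{tr}\big(V^\top M(\Phi,\Sigma)V\big)\le(m+1/2)^2$$
*for every $m$ and every fixed $\Phi$ with at most $m$ rows, all linearly independent.*

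No bound that depends on the geometry only through $R$, $\Lambda$ and $d$ can close the gap in Theorem 2.2. Kashin [1977] showed that some orthogonal matrix $O$ satisfies $\|a\|_1+\|O^\top a\|_1=\Omega(\sqrt d\,\|a\|)$ for all $a$. We call $\operatorname{conv}\{\pm e_i,\pm Oe_i:i\le d\}$ a *Kashin polytope*.

**Proposition 2.6.** *Let $\mathcal C=B_2$, $1\le m\le d$ and $T\ge d^c$. In both cases below, $R=\Theta(1)$ and $\Lambda=\Theta(\sqrt d)$.*

1. *If $\mathcal K=B_2$, then $\mathcal E_m^{\rm add}(T)=\Omega(\Lambda/\sqrt{mT})$.*
2. *If $\mathcal K$ is a Kashin polytope, then $\mathcal E_m(T)=O\big((1+\Lambda\sqrt{\log d}/m)/\sqrt T\big)$.*

Part 1 is the familiar Euclidean bound; compare Duchi et al. [2015].

## 3 APPLICATIONS

### 3.1 UNIVERSALLY COMPRESSIBLE GRADIENT NORMS

Define $\kappa(\mathcal K)=\max_{U\ne0}\gamma(U)/r(U)$. This is the worst loss incurred by factoring a map into Euclidean space through $\ell_1$.

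On a metric space with $d+1$ points, the *transportation norm* on signed measures of total mass zero has unit ball $\operatorname{conv}\{(\delta_u-\delta_v)/\operatorname{dist}(u,v):u\ne v\}$. It is the natural gradient norm when one optimizes over Lipschitz functions.

**Corollary 3.1.** *For every origin-symmetric convex body $\mathcal K$,*
$$\Omega\big(\kappa(\mathcal K)/\log d\big)\le\sup_{\mathcal C}m^\star(\mathcal C,\mathcal K)\le O\big(\kappa(\mathcal K)^2\log^5d\big),$$
*where $\mathcal C$ ranges over origin-symmetric convex bodies. The supremum is $O(\log^5d)$ for the $\ell_1$ norm and $O(\log^7d)$ for every transportation norm.*

### 3.2 THE COST OF LINEARITY IN DISTRIBUTED SGD

A client that may process its gradient nonlinearly can write it as a combination of vertices of $\mathcal K$ and send one at random. This is atomic sparsification [Wang et al., 2018]. For the $2d$ vertices of $B_1$, Lemma 2.1 shows that a small linear sketch achieves comparable variance. For $4d$ vertices, this can fail.

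**Corollary 3.2.** *Let $\mathcal C=B_2$, let $\mathcal K$ be a Kashin polytope, and suppose one client reports per round. Sending one real number and $\lceil\log_2 4d\rceil$ bits per round gives error $O(1/\sqrt T)$. Any protocol that attains this rate for large $T$ from linear sketches needs $m=\Omega(\sqrt d/\log d)$, even with adaptive sketches and arbitrary decoding.*

## 4 EXTENSIONS AND CONCLUSIONS

**Other First-Order Methods.** The hard instances in Theorem 2.2 are linear or convex quadratic, and the proof places no restriction on the update rule. The lower bound therefore also applies to accelerated, adaptive and conditional gradient methods that use the oracle of Definition 2.

**Concluding Remarks.** Under additive noise, the ratio $\Lambda/R$ decides whether gradients can be sketched to polylogarithmic dimension without loss. It determines the lossless dimension up to a square and logarithms. We leave open the case of query-dependent noise on sets with large $\tau(\mathcal C)$, and a finer geometric description of the rate at intermediate sketch sizes.

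# Appendix

## A MISSING DETAILS FROM SECTION 1

We use Hölder's inequality $\|XY\|_{S_{2/3}}\le\|X\|_{S_1}\|Y\|_{S_2}$, the subadditivity of $\|\cdot\|_{S_{2/3}}^{2/3}$, and three published results.

- **K-convexity** [Pisier, 1989, Chapter 2]. If $f:\mathbb R^d\to\mathcal C$ is measurable and $G=\mathbb E[f(Z)Z^\top]$, then $\mathbb E\|GZ\|_{\mathcal C}^2=O(\log^2d)$.
- **Basis pursuit** [Candès et al., 2006]. For $1\le k\le N$, there is a matrix $\Theta$ with $O(k\log N)$ rows and the following property. For every $y\in\mathbb R^N$, any $\ell_1$-minimal solution of $\Theta z=\Theta y$ satisfies $\|y-z\|=O(\sigma_k(y)/\sqrt k)$. Here $\sigma_k(y)$ is the $\ell_1$ norm of $y$ after deleting its $k$ largest entries in magnitude.
- **Mecke's formula** [Last and Penrose, 2017, Chapter 4]. For a Poisson process $\Pi$ with finite intensity $\lambda$ and a measurable $f\ge0$, we have $\mathbb E\sum_{p\in\Pi}f(p,\Pi)=\int\mathbb Ef(p,\Pi\cup\{p\})\,d\lambda(p)$.

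We also record a consequence of (2). Writing $M=\sum_ia_ia_i^\top$ and applying Jensen's inequality to the vector $(|\langle a_i,x\rangle|)_i$ gives

$$\sqrt{\operatorname{tr}(V^\top MV)}\le\mathbb E_{x\sim\mu}\sqrt{x^\top Mx}\qquad\text{for all }M\succeq0.\tag{3}$$

**Lemma A.1.** *We have $\gamma(U)=\max_{V\in\mathcal V}\operatorname{tr}(UV)=\max_{V\in\mathcal V}\|UV\|_{S_1}$. Also, $V\in\mathcal V$ if and only if $\operatorname{tr}(UV)\le\gamma(U)$ for all $U$.*

*Proof.* By rescaling columns, $\gamma(U)$ is the infimum of $\max_{x\in\mathcal K}\sum_i\|b_i\||\langle a_i,x\rangle|$ over finite representations $U=\sum_ib_ia_i^\top$. The functions of $x$ that arise form a convex set. The minimax theorem therefore gives

$$\gamma(U)=\max_\mu\ \inf\ \sum_i\|b_i\|\,\mathbb E_\mu|\langle a_i,x\rangle|.$$

For fixed $\mu$, the infimum is a seminorm of $U$. By Hahn–Banach, it equals the maximum of $\operatorname{tr}(UV)$ over those $V$ with $a^\top Vb\le\|b\|\,\mathbb E_\mu|\langle a,x\rangle|$ for all $a,b$. This condition is (2). The remaining claims follow because $\mathcal V$ is compact, convex and invariant under right multiplication by orthogonal matrices. ∎

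Define $H=\mathbb E[\nabla h(Z)Z^\top]/\omega(I)$. By Gaussian integration by parts,

$$\omega(I)H=\mathbb E[h(Z)(ZZ^\top-I)],\tag{4}$$

which is the Hessian at zero of the convex function $x\mapsto\mathbb Eh(x+Z)$. Thus $H\succeq0$. Since $\langle\nabla h(Z),Z\rangle=h(Z)$, we also have $\operatorname{tr}H=1$.

**Lemma A.2.**

1. *If $U^\top B_2\subseteq\mathcal C$, then $\gamma(U)\le\Lambda$ and $r(U)\le\max_{\mathcal K}h\le2R$. If $U^\top B_2=\mathcal C$, then $\Lambda=\gamma(U)$ and $R\le r(U)$.*
2. *If $\operatorname{tr}(UV)\le r(U)$ for all $U$, then $\|V^\top A\|_{S_{2/3}}=O(R)$ for every admissible $A$.*
3. *If $\operatorname{tr}(UH^{1/2})\le\beta\gamma(U)$ for all $U$, then $\omega(I)=O(\beta\Lambda\log d)$.*
4. *$R=O(\Lambda\log d)$.*

*Proof.* (1) Take $V\in\mathcal V$ and a singular value decomposition $V^\top U^\top=\sum_is_ip_iq_i^\top$ with $s=\sum_is_i>0$. The matrix $A=U^\top\sum_i\sqrt{s_i/s}\,q_iq_i^\top$ is admissible, and $\|V^\top A\|_{S_{2/3}}=s$. Hence $\gamma(U)\le\Lambda$. Next, $\|Ux\|\le h(x)=\sqrt{\pi/2}\,\omega(xx^\top)\le2R$ for $x\in\mathcal K$.

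If $\mathcal C=U^\top B_2$, then the admissible matrices are $U^\top A'$ with $\|A'\|_{S_2}\le1$. Hölder's inequality gives $\Lambda\le\gamma(U)$, and Jensen's inequality gives $R\le r(U)$.

(2) By the bipolar theorem, $V=\sum_ip_ix_iu_i^\top$ for a probability vector $p$, points $x_i\in\mathcal K$ and unit vectors $u_i$. Let $X$ and $Y$ have columns $\sqrt{p_i}x_i$ and $\sqrt{p_i}u_i$, and put $\Sigma=XX^\top$. Then $V=XY^\top$ and $\|Y\|_{S_2}=1$. For a suitable orthogonal matrix $Q$,

$$\|V^\top A\|_{S_{2/3}}\le\|X^\top A\|_{S_1}=\|\Sigma^{1/2}A\|_{S_1}=\mathbb E\langle\Sigma^{1/2}QZ,AZ\rangle.$$

By Cauchy–Schwarz, the right side is $O(\omega(\Sigma))=O(R)$.

(3) Lemma A.1 gives $V=H^{1/2}/\beta\in\mathcal V$. Since $\nabla h$ takes values in $\mathcal C$, K-convexity shows that $A=\omega(I)H/O(\log d)$ is admissible. Now use $\|H^{3/2}\|_{S_{2/3}}=(\operatorname{tr}H)^{3/2}=1$.

(4) By continuity, it suffices to consider measures $\mu$ that span $\mathbb R^d$. Choose coordinates with $\mathbb E_\mu xx^\top=I$. Then $\operatorname{tr}(UH^{1/2})\le\|U\|_{S_2}\le r(U)\le\gamma(U)$, so part 3 applies. ∎

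**The Entries of Table 1.** If $\mathcal K\subseteq B_2$, then (3) gives $\|V\|_{S_2}\le1$ on $\mathcal V$. As in part 2 above, $\Lambda\le\max_A\|A\|_{S_1}=O(\omega(I))$.

Suppose $\mathcal K=B_2$, and let $V=\sum_is_ip_iq_i^\top$ have $\|V\|_{S_2}\le1$. Khintchine's inequality for $x=\sum_i\pm s_ip_i$ gives $V/\sqrt2\in\mathcal V$. Hence $\gamma(U)=\Theta(\|U\|_{S_2})$, and part 3 gives $\omega(I)=O(\Lambda\log d)$.

If $\mathcal K=B_1$, the factorization $U=U\cdot I$ gives $\gamma=r$. Parts 2 and 4 then show that $\Lambda$ and $R$ agree up to a logarithm. For the cube, $R=\Theta(\sqrt d)$, by Cauchy–Schwarz and the uniform measure on the basis vectors.

The same argument with diagonal matrices gives $R=\Theta(\sqrt n)$ for the spectral ball. There, take $x=uv^\top$ with independent uniform unit vectors $u,v$. This gives (2) with $V=\Omega(1/n)I$, and $A=\Omega(n^{-1/2})I$ is admissible. In dimension $n^2$, these yield $\Lambda=\Omega(n^{3/2})$, matching the Gaussian width.

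## B MISSING DETAILS FROM SECTION 2

### B.1 THE ESTIMATOR

*Proof of Lemma 2.1.* Use Auerbach coordinates, so that $\gamma(I)\le d$. We may assume $U\ne0$. Replace $U$ by $(U^\top U+\gamma(U)^2I/d^2)^{1/2}$. Up to an isometry, this stacks $U$ on top of $\gamma(U)I/d$, so $\gamma$ at most doubles. It suffices to treat the new matrix, which is invertible and satisfies $\|x\|_{\mathcal K}\le2d^{3/2}\|Ux\|/\gamma(U)$.

*A short factorization.* Normalize $\gamma(U)=1/2$. Write $U=\sum_ib_ia_i^\top$ with $\|b_i\|=1$ and $\sum_i|\langle a_i,x\rangle|\le1$ on $\mathcal K$. Testing the basis vectors gives $\alpha:=\sum_i\|a_i\|_1\le d$.

Draw $d^3$ independent indices with probabilities $\|a_i\|_1/\alpha$. Rescale each sampled $a_i$ to have $\ell_1$ norm $\alpha/d^3$, and call the resulting pairs $(a_l',b_l')$. Then $\sum_l\|a_l'\|^2\le1/d$. Symmetrization and contraction give

$$\mathbb E\max_{x\in\mathcal K}\sum_l|\langle a_l',x\rangle|\le1+2\,\mathbb E\Big\|\sum_l\pm a_l'\Big\|_1\le3.$$

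The remainder $D=U-\sum_lb_l'a_l'^\top$ has $\mathbb E\|D\|_{S_2}^2\le1/d$. Its representation $\sum_j(De_j)e_j^\top$ therefore has expected cost at most $\mathbb E\sum_j\|De_j\|\le1$.

Some outcome thus gives an exact factorization $U=BL$ with columns of $B$ of norm at most 1 and $\|Lx\|_1\le8\gamma(U)\|x\|_{\mathcal K}$. After padding, its inner dimension is $N=2^J=O(d^3)$.

*The sketch.* Run FactorSketch with the basis pursuit matrix for $k=J$. It makes $O(J^3)$ measurements. Put $y=Lg$ and $z_j=y_j-\hat y_j$. Telescoping gives

$$\tilde y-y=\sum_{j<J}\big(2z_j|_{\mathcal S_{j+1}}-z_j\big).$$

The summands are martingale differences, so the estimator is unbiased. Given $\mathcal S_j$, the $j$th summand multiplies the entries of $z_j$ by signs with pairwise correlation $-1/(|\mathcal S_j|-1)$. Its covariance is therefore at most $2\operatorname{diag}(z_j)^2$. Hence

$$\mathbb E\|B(\tilde y-y)\|^2\le2\sum_{j<J}\mathbb E\|z_j\|^2=O(1/J)\sum_{j<J}\mathbb E\,\sigma_1(y_j)^2.$$

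Every vector $z$ satisfies

$$\sigma_1(z)^2\le\|z\|_1(\|z\|_1-\|z\|_\infty)\le\sum_{i\ne l}|z_i||z_l|.$$

Two distinct indices both lie in $\mathcal S_j$ with probability at most $4^{-j}$. Thus $\mathbb E\sigma_1(y_j)^2\le\|y\|_1^2$, which proves the second-moment bound.

Finally, $\|\hat y_j\|_1\le\|y_j\|_1\le2^j\|y\|_1$, so $\|\tilde y\|_1\le2N\|y\|_1$. This gives the last claim. ∎

### B.2 LOWER BOUNDS

*Proof of Lemma 2.5.* Let $\mu$ satisfy (2). Let $\{(t_i,x_i)\}$ be a Poisson process on $[1,d]\times\mathcal K$ with intensity $dt\otimes\mu$. For a sufficiently small $\varepsilon>0$, set

$$\Sigma=\varepsilon I+\Sigma_0+\sum_i\frac{x_ix_i^\top}{t_i^2},\qquad\Sigma_0=\frac1d\,\mathbb E_\mu xx^\top.$$

*Size of the noise.* The vector $\Sigma^{1/2}Z$ is distributed as a sum of three terms. The first is negligible. For the second, John's theorem gives a Euclidean norm with $|x|\le\|x\|_{\mathcal K}\le\sqrt d\,|x|$. Since $\mathbb E|\Sigma_0^{1/2}Z|^2\le1/d$, this term has fourth moment $O(1)$ in $\|\cdot\|_{\mathcal K}$.

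The third term is $\sum_iz_ix_i/t_i$ with independent standard normal $z_i$. Its norm is at most $\sum_i|z_i|/t_i$. The $j$th cumulant of this compound Poisson variable is $\mathbb E|z|^j\int_1^dt^{-j}dt$. This is at most $\log d$ for $j=1$ and is $O(1)$ for $j=2,3,4$. The moment bound follows.

*Information in a sketch.* Put $M=M(\Phi,\Sigma)$, $X=\operatorname{tr}(V^\top MV)$ and $q(x)=x^\top Mx$. These are bounded on $\mathcal K$ because $\Sigma\succeq\varepsilon I$. Since $\operatorname{tr}(M\Sigma)$ is the number of rows of $\Phi$,

$$m\ge\frac{\mathbb E_\mu q(x)}d+\sum_i\frac{q(x_i)}{t_i^2}.\tag{5}$$

Add a point $(t,x)$ to the process, and write $q=q(x)$. By the Sherman–Morrison formula, $M$ becomes $M^+=M-Mxx^\top M/(t^2+q)$. Since $Mxx^\top M\preceq qM$,

$$M^+\succeq\frac{t^2}{t^2+q}M,\qquad\frac{x^\top M^+x}{t^2}=\frac q{t^2+q}.$$

Multiply (5) by $\sqrt X$ and apply Mecke's formula. This gives

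$$m\,\mathbb E\sqrt X\ge\mathbb E\left[\sqrt X\ \mathbb E_{x\sim\mu}\left(\frac qd+\int_1^d\frac{qt}{(t^2+q)^{3/2}}\,dt\right)\right].$$

The integral equals $q/\sqrt{1+q}-q/\sqrt{d^2+q}$, which is at least $\sqrt q-1/2-q/d$. By (3), $\mathbb E_\mu\sqrt q\ge\sqrt X$. Therefore

$$\mathbb EX\le(m+1/2)\,\mathbb E\sqrt X\le(m+1/2)\sqrt{\mathbb EX}.\qquad∎$$

**Lemma B.1.** *Let $V\in\mathbb R^{d\times d}$, and let $\Sigma\succ0$ be random with $\mathbb E\|\Sigma^{1/2}Z\|_{\mathcal K}^4\le1$. Suppose $\mathbb E\operatorname{tr}(V^\top M(\Phi,\Sigma)V)\le1$ for every $\Phi$ with at most $m$ rows, all linearly independent. Let $\lambda$ be the maximum of $\|V^\top A\|_{S_{2/3}}$ over admissible $A$. Then $\mathcal E_m^{\rm add}(T)=\Omega(\lambda/\sqrt T)$ for $T\ge16d^4$.*

*Proof.* Assume $\lambda>0$. Taking $\Phi=a^\top$ and using Jensen's inequality gives
$$\|V^\top a\|^2\le\mathbb E\,a^\top\Sigma a\le\max_{x\in\mathcal K}\langle a,x\rangle^2.$$
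Hence $VB_2\subseteq\mathcal K$. Taking $A=we_1^\top$ shows that $\|V^\top w\|\le\lambda$ on $\mathcal C$.

*The instance.* Let $A$ attain $\lambda$. Multiplying $V$ and $A$ on the right by orthogonal matrices, we may assume $V^\top A=\operatorname{diag}(s_i)$ with $s_i\ge0$. All sums over $i$ below keep only the indices with $s_i^{2/3}\ge\lambda^{2/3}/(2d)$. Thus $S=\sum_is_i^{2/3}$ lies in $[\lambda^{2/3}/2,\lambda^{2/3}]$. With $v_i$ the columns of $V$, set

$$Q=\sqrt{S/T}\sum_is_i^{-4/3}v_iv_i^\top.$$

The two preliminary bounds give $\|Qw\|_{\mathcal K}\le4d^2/\sqrt T\le1$ on $\mathcal C$.

Draw $w^\star=AZ/10$, and let

$$F(w)=\tfrac18(w-w^\star)^\top Q(w-w^\star),\qquad\hat g_t=\nabla F(w_t)+\tfrac12\Sigma_t^{1/2}Z_t',$$

where $(\Sigma_t,Z'_t)$ are fresh copies of $(\Sigma,Z)$. With probability at least $0.99$, we have $w^\star\in\mathcal C$. In that case the oracle satisfies Definition 2 with additive noise, and $\min_{\mathcal C}F=0$.

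*The posterior.* Condition on the algorithm's random seed, delete redundant rows from its sketches, and reveal $\Sigma_t$ after query $t$. Up to known terms and scaling, the answer to that query is

$$\Phi_t\Big(\tfrac1{20}\sqrt{S/T}\sum_is_i^{-1/3}Z_iv_i-\Sigma_t^{1/2}Z_t'\Big).$$

The queries are functions of the past, so the posterior of $Z$ is Gaussian. Put $X_i=\sum_tv_i^\top M(\Phi_t,\Sigma_t)v_i$. The $i$th diagonal entry of the posterior precision matrix is $1+Ss_i^{-2/3}X_i/(400T)$. The posterior variance of $Z_i$ is at least the reciprocal of this entry. Therefore

$$\sum_is_i^{2/3}\operatorname{Var}(Z_i\mid\text{transcript})\ge S\Big(1-\frac{\sum_iX_i}{400T}\Big).$$

Since $\Sigma_t$ is independent of $\Phi_t$, we have $\mathbb E\sum_iX_i\le T$. The right side is thus at least $S/2$ with probability at least $199/200$.

*The error.* With $\hat Z_i=10\langle v_i,\hat w\rangle/s_i$,

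$$F(\hat w)=\tfrac1{800}\sqrt{S/T}\sum_is_i^{2/3}(\hat Z_i-Z_i)^2.$$

Given the transcript, the sum is $\|Y\|^2$ for a Gaussian vector $Y$, and $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By Paley–Zygmund, it is at least half its conditional mean with probability at least $1/12$.

Hence, with probability at least $\frac{199}{2400}-\frac1{100}>0.07$, the instance is valid and the error is at least $S^{3/2}/(3200\sqrt T)$. ∎

*Proof of Theorem 2.2, part 1.* Divide the noise of Lemma 2.5 by $O(\log d)$, and divide $V$ by $O(m\log d)$. Lemma B.1 then gives the term $\Lambda/(m\log d)$.

For the term $R$, apply Carathéodory's theorem and mix with the uniform measure on the resulting atoms. We obtain at most $d^2$ points $x_i\in\mathcal K$ and probabilities $p_i\ge1/(2d^2)$ with $\omega(\sum_ip_ix_ix_i^\top)\ge R/2$.

Draw independent $\theta_i\sim N(0,1/(6p_iT))$. At each query, the oracle draws $i\sim p$ and $z\sim N(0,1)$, and uses $\hat g=(\theta_i+z)x_i/3$. Its mean $G=\sum_ip_i\theta_ix_i/3$ defines a linear objective, with $\mathbb Eh(G)=\Omega(R/\sqrt T)$. The noise is additive, and the instance is valid if $\max_i|\theta_i|\le1$.

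Reveal $i$ and $\theta_i+z$ to the algorithm. With probability at least $1/2$, each $i$ occurs at most $2p_iT$ times. Given such counts, the posterior means of the $\theta_i$ are independent centered Gaussians with at most a quarter of the prior variances. The conditional Bayes error is then

$$\mathbb Eh(G)-\mathbb Eh(\mathbb E[G\mid\text{data}])\ge\tfrac12\mathbb Eh(G).$$

Invalid instances have probability $O(d^4/T)$, and the error never exceeds $2h(G)$. By Cauchy–Schwarz, their contribution is negligible for $T\ge d^c$. ∎

### B.3 THE UPPER BOUND FOR ADDITIVE NOISE

*Proof of Theorem 2.2, part 2.* Use Auerbach coordinates, and write $\xi=\hat g-g(w)$. Let $k=\lfloor m/m_0\rfloor$ and $b=d^3$. Every point of $\mathcal C$ has error at most $2\max_{\mathcal K}h\le4R$. We may therefore ignore failures of total probability $O(1/T)$. The algorithm stops if it would exceed its query budget.

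**Step 1: Making the decoder's input independent of $w$.** At a point $w$, use $b$ queries to measure every coordinate $d^2$ times. Averaging gives a pilot estimate $g(w)-\delta$. Each coordinate of $\delta$ has $L_4$ norm $O(1/d)$, so $\mathbb E\|\delta\|_{\mathcal K}^4=O(1)$.

By subtracting the sketch of the pilot from a later answer at $w$, we obtain a sketch of $\zeta=\xi+\delta$. The distribution of $\zeta$ does not depend on $w$, and $\mathbb E\|\zeta\|_{\mathcal K}^4=O(1)$.

Let $\Sigma_U=\mathbb E[\mathcal D_U(\zeta)\mathcal D_U(\zeta)^\top]$. By Lemma 2.1, the vector $\mathcal D_U(\zeta)$ has fourth moment $d^{O(1)}$. Apply entrywise median-of-means with a fresh pilot for each sample. Using $d^{O(1)}\log T$ queries, we obtain $\Gamma_U$ such that

$$\Sigma_U+I/d\preceq\Gamma_U\preceq\Sigma_U+2I/d,$$

except with probability $T^{-2}$. Since $e_i\in\mathcal K$, we have $\|U\|_{S_2}^2/d\le\gamma(U)^2$. Thus, for an absolute constant $c_0$,

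$$\operatorname{tr}(U\Gamma_UU^\top)\le c_0^2\gamma(U)^2,\qquad I/d\preceq\Gamma_U\preceq d^{O(1)}I.\tag{6}$$

**Step 2: Choosing a mixture.** Given matrices $U_l$ and probabilities $p_l$, put $\Gamma=(\sum_lp_l\Gamma_{U_l}^{-1})^{-1}$. Let $\mathcal D$ draw $l\sim p$ and return $\Gamma\Gamma_{U_l}^{-1}\mathcal D_{U_l}(\zeta)$. This estimator is unbiased for every input, and

$$\mathbb E[\mathcal D(\zeta)\mathcal D(\zeta)^\top]\preceq\sum_lp_l\Gamma\Gamma_{U_l}^{-1}\Gamma=\Gamma.$$

Also, $I/d\preceq\Gamma\preceq d^{O(1)}I$ and $\|\mathcal D(\zeta)\|\le d^{O(1)}\|\zeta\|$.

We claim that $d^{O(1)}$ steps produce a mixture with

$$\omega(\Gamma)=O(\Lambda\log d).\tag{7}$$

Start with the single estimator $\mathcal D_I$. For one step, change coordinates so that the current $\Gamma$ is $I$, and let $H$ be the matrix in (4). The trace bound in (6) is unaffected by this change.

If $\operatorname{tr}(UH^{1/2})\le2c_0\gamma(U)$ for all $U$, then Lemma A.2(3) gives (7). Otherwise, take a violating $U$ and estimate $\Gamma_U$. Cauchy–Schwarz gives

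$$2c_0\gamma(U)<\operatorname{tr}(UH^{1/2})\le\sqrt{\operatorname{tr}(U\Gamma_UU^\top)\operatorname{tr}(H\Gamma_U^{-1})}.$$

By (6), $\operatorname{tr}(H\Gamma_U^{-1})>4$.

Put $D=\Gamma_U^{-1}-I$, so that $\|D\|_{\rm op}\le d^{O(1)}$. Giving the new estimator weight $\varepsilon$ changes the width to

$$f(\varepsilon)=\omega\big((I+\varepsilon D)^{-1}\big)=\mathbb E\Big[h(Z)\det(I+\varepsilon D)^{1/2}e^{-\varepsilon Z^\top DZ/2}\Big].$$

By (4), $f'(0)=-\frac12f(0)\operatorname{tr}(HD)\le-\frac32f(0)$. Differentiating once more and using Cauchy–Schwarz gives $|f''(\varepsilon)|\le d^{O(1)}f(0)$ whenever $\varepsilon\|D\|_{\rm op}\le1/2$.

A fixed choice $\varepsilon=d^{-O(1)}$ therefore multiplies the width by at most $1-\varepsilon$. All mixtures have widths within a factor $d^{O(1)}$ of each other. The process thus stops after $d^{O(1)}$ steps, which proves the claim.

**Step 3: Blocks.** A block at $w$ consists of one pilot and $b$ further queries. Apply $k$ independent copies of $\mathcal D$ to each of the $b$ vectors $\zeta$, using $km_0\le m$ rows per query. Average the outputs and add back the pilot.

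The result is $g(w)+\eta$, where $\eta$ is the average of the $b$ noises $\xi$ plus the average decoding error. Given the noises and the pilot, the decoding errors are independent and centered. Hence

$$\mathbb E\eta=0,\qquad\mathbb E\eta\eta^\top\preceq(\operatorname{Cov}\xi+\Gamma/k)/b.$$

Measuring pairs of coordinates, estimate $\operatorname{Cov}\xi$ as in Step 1. This gives $\Gamma_0$ with $\operatorname{Cov}\xi+I/d\preceq\Gamma_0\preceq\operatorname{Cov}\xi+2I/d$. Set $\Sigma_*=\Gamma_0+\Gamma/k$.

Both $I/d$ and $\mathbb E\hat g\hat g^\top$ lie in $\operatorname{conv}\{xx^\top:x\in\mathcal K\}$. Together with (7), this gives

$$\omega(\Sigma_*)=O\big(R+\Lambda\log d/\sqrt k\big).\tag{8}$$

The entire setup uses $d^{O(1)}\log T\le T/4$ queries. It remains to achieve error $O(\omega(\Sigma_*)/\sqrt T)$.

**Step 4: Optimization.** Change coordinates so that $\Sigma_*=I$. Rescale $\mathcal C$ and $F$ together so that $\omega(I)=1$, which implies $\mathcal C\subseteq2B_2$. For some $P=d^{O(1)}$, we have $\|g(w)\|\le P$ and $\mathbb E\|\eta\|^3\le P$. Let

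$$n=\lfloor T/(8b)\rfloor,\qquad s=\lceil n^{1/3}\rceil,\qquad\sigma=\sqrt{n/b}.$$

We run $n$ blocks. The block at $w_t$ returns $g_t+\eta_t$, where $g_t=g(w_t)$.

Since $F$ may be nonsmooth, we also collect occasional accurate gradients. After block $t$, with probability $1/s$, spend $s$ more queries on random coordinates at $w_t$. Let $u_t$ be the resulting estimate of $g_t$, projected onto $PB_2$. Increasing $P$ if necessary, its mean squared error is at most $P/s$. With the remaining probability, set $u_t=0$. These extra queries number at most $2n$, except with probability $e^{-n/(3s)}$.

Put $\phi(x)=\mathbb Eh(x+\sigma Z)$. Since $h\le\phi\le h+\sigma$, its conjugate $\Psi$ takes values in $[-\sigma,0]$ on $\mathcal C$ and is infinite elsewhere. Let $w_t$ minimize

$$\mathcal L_t(w)=\Psi(w)+\frac s2\|w\|^2+\sum_{i<t}\Big(\langle g_i+\eta_i,w\rangle+\frac12\langle u_i,w-w_i\rangle^2\Big),$$

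and output the average of $w_1,\dots,w_n$.

Let $G_t=sI+\sum_{i<t}u_iu_i^\top$. By optimality, there is $x_t\in\partial\Psi(w_t)$, so that $w_t=\nabla\phi(x_t)$, with

$$\mathcal L_t(w)-\mathcal L_t(w_t)=\big[\Psi(w)-\Psi(w_t)-\langle x_t,w-w_t\rangle\big]+\tfrac12(w-w_t)^\top G_t(w-w_t).$$

Add $\langle\eta_t,w-w_t\rangle$ to the first term and $\langle g_t,w-w_t\rangle$ to the second, and minimize them separately. This yields

$$\min\mathcal L_{t+1}\ge\min\mathcal L_t+\langle g_t+\eta_t,w_t\rangle-\Delta_t-\tfrac12g_t^\top G_t^{-1}g_t,$$

where $\Delta_t=\phi(x_t-\eta_t)-\phi(x_t)+\langle\nabla\phi(x_t),\eta_t\rangle$.

Let $w^\star$ minimize $F$, and put $\ell_t=\langle g_t,w_t-w^\star\rangle\in[0,4P]$. Summing over $t$ and comparing with $\mathcal L_{n+1}(w^\star)$ gives

$$\mathbb E\sum_t\ell_t\le\sigma+2s+\mathbb E\sum_t\Big(\Delta_t+\tfrac12\langle u_t,w_t-w^\star\rangle^2+\tfrac12g_t^\top G_t^{-1}g_t\Big).\tag{9}$$

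We bound the three terms in turn.

First, $\operatorname{tr}\nabla^2\phi(x)=\mathbb E\langle\nabla h(x+\sigma Z),Z\rangle/\sigma\le1/\sigma$. Since $\|\nabla h\|\le2$, the third derivatives of $\phi$ in unit directions are $O(\sigma^{-2})$. As $\mathbb E\eta_t\eta_t^\top\preceq I/b$ given the past, Taylor's theorem gives
$$\mathbb E\sum_t\Delta_t\le\frac n{2b\sigma}+O\Big(\frac{nP}{\sigma^2}\Big)=\frac\sigma2+O(Pb).$$

Second, using $\ell_t^2\le4P\ell_t$ and $\|w_t-w^\star\|\le4$,
$$\tfrac12\mathbb E\langle u_t,w_t-w^\star\rangle^2\le\frac{4P}s\mathbb E\ell_t+\frac{16P}{s^2}.$$

Third, since $G_t\succeq sI$,
$$\tfrac12\mathbb E\,g_t^\top G_t^{-1}g_t\le s\,\mathbb E\,u_t^\top G_t^{-1}u_t+\frac P{s^2}.$$
For $T\ge d^c$, we have $s\ge\max\{P^2,8P\}$. Then $u_t^\top G_t^{-1}u_t\le1$, so
$$\sum_tu_t^\top G_t^{-1}u_t\le2\log\frac{\det G_{n+1}}{\det G_1}\le2d\log(n+1).$$

Substitute these bounds into (9) and absorb the term with coefficient $4P/s\le1/2$. For $T\ge d^c$,

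$$\mathbb E\sum_t\ell_t\le3\sigma+d^{O(1)}n^{1/3}\log n\le4\sigma.$$

By convexity, the error is at most $4\sigma/n=O(1/\sqrt T)$. Undoing the scaling and using (8) proves part 2. The last assertion of the theorem is Lemma A.2(4). ∎

### B.4 THE UPPER BOUND FOR QUERY-DEPENDENT NOISE

*Proof of Theorem 2.4.* Put $k=\lfloor m/m_0\rfloor$, $\rho=R+\Lambda/\sqrt k$ and $\nu(U)=r(U)+\gamma(U)/\sqrt k$. The average $\tilde g$ of $k$ copies of $\mathcal D_U(\hat g)$ is an unbiased subgradient with

$$\mathbb E\|U\tilde g\|^2=O(\nu(U)^2).\tag{10}$$

**The bound with $\tau_1$.** Choose $U$ to minimize $\nu(U)$ subject to $\mathcal C\subseteq U^\top B_2$. Change coordinates so that $U=I$, and write $\nu_0=\nu(I)$. By (10), projected SGD with averaging has error $O(\nu_0/\sqrt T)$. We show that $\nu_0=O(\tau_1\rho)$.

The dual ball $\mathcal W$ of $\nu$ is the sum of the dual ball of $r$ and $\mathcal V/\sqrt k$. Lemma A.2(2) therefore gives

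$$\|V^\top A\|_{S_{2/3}}=O(\rho)\qquad\text{for all }V\in\mathcal W\text{ and admissible }A.\tag{11}$$

Let $\mathcal W_+$ consist of the positive semidefinite members of $\mathcal W$. Their traces are at most $\nu_0$. The set $\mathcal W$ is invariant under right multiplication by orthogonal matrices. Polar decomposition and Cauchy–Schwarz thus give, for $G\succ0$,

$$\nu(G^{1/2})^2=\max_{V\in\mathcal W_+}\|G^{1/2}V\|_{S_1}^2\le\nu_0\max_{V\in\mathcal W_+}\operatorname{tr}(GV).$$

Optimality of $I$ gives $\nu(G^{1/2})^2\max_{w\in\mathcal C}w^\top G^{-1}w\ge\nu_0^2$. By the arithmetic-geometric mean inequality,

$$\max_{V,W}\big[\operatorname{tr}(GV)/\nu_0+\operatorname{tr}(G^{-1}W)\big]\ge2,$$

where $V\in\mathcal W_+$ and $W\in\operatorname{conv}\{ww^\top:w\in\mathcal C\}$.

The bracket is convex in $G$ and linear in $(V,W)$. By the minimax theorem, a single pair $(V,W)$ makes it at least 2 for every $G\succ0$. At $G=I$, both terms are at most 1. Hence $\operatorname{tr}W=1$ and $G=I$ is a minimizer. Differentiating there gives $V=\nu_0W$.

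The matrix $A=W^{1/2}/\tau_1$ is admissible, and $\|V^\top A\|_{S_{2/3}}=\nu_0/\tau_1$. Now (11) gives the claim.

**The bound with $\tau_2$.** Choose coordinates with $\|x\|/\sqrt d\le h(x)\le\|x\|$. Note that $1/2\le\tau_2^2\le d$. Take a continuous $\Psi:\mathcal C\to[0,2\tau_2^2]$ that is 1-strongly convex for $\|\cdot\|_{\mathcal C}$. Its conjugate $\phi_0$ has a Lipschitz gradient taking values in $\mathcal C$, and $0\le\nabla^2\phi_0[u,u]\le h(u)^2$ almost everywhere.

Put $\phi(x)=\mathbb E\phi_0(x+Z/\sqrt d)$. Then $h-2\tau_2^2\le\phi\le h+1$ and $\nabla^2\phi[u,u]\le h(u)^2$. Shifting the Gaussian by $u$ changes its law by at most $\sqrt d\|u\|$ in total variation. Hence

$$\phi(x+u)\le\phi(x)+\langle\nabla\phi(x),u\rangle+\tfrac12\nabla^2\phi(x)[u,u]+\sqrt d\,\|u\|^3.\tag{12}$$

Start at $x_1=0$. At time $t$, query $w_t=\nabla\phi(x_t)$ and form $\tilde g_t$ with $U_t=\nabla^2\phi(x_t)^{1/2}$. Set $x_{t+1}=x_t-\alpha\tilde g_t$, where $\alpha=\tau_2/(\rho\sqrt T)$.

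Since $\|U_tu\|\le h(u)$, we have $U_t^\top B_2\subseteq\mathcal C$. Lemma A.2(1) gives $\nu(U_t)\le2\rho$. Also, $\|\tilde g_t\|\le2R\sqrt d\,\|\tilde g_t\|_{\mathcal K}$, so $\mathbb E\|\tilde g_t\|^3\le d^{O(1)}\rho^3$.

Sum (12), and use (10) and $\phi(x_{T+1})\ge\langle x_{T+1},w^\star\rangle-2\tau_2^2$. For $T\ge d^c$,

$$\alpha\,\mathbb E\sum_t\langle g(w_t),w_t-w^\star\rangle\le1+2\tau_2^2+O(T\alpha^2\rho^2)+d^{O(1)}T\alpha^3\rho^3=O(\tau_2^2).$$

The average iterate therefore has error $O(\tau_2\rho/\sqrt T)$. ∎

### B.5 TIGHTNESS

*Proof of Proposition 2.6.* In both cases, Lemma A.2(1) gives $R=\Theta(1)$ and $\Lambda=\gamma(I)$. By (3), $\gamma(I)\le\sqrt d$.

(1) Appendix A shows that $\gamma(I)=\Omega(\sqrt d)$. Apply Lemma B.1 with $\Sigma=I/(2d)$ and $V=I/\sqrt{2dm}$. The admissible matrix $A=I/\sqrt d$ gives $\lambda\ge\sqrt{d/(2m)}$.

(2) The uniform measure on the points $e_i,Oe_i$ satisfies (2) with $V=\Omega(d^{-1/2})I$. Hence $\gamma(I)=\Omega(\sqrt d)$.

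The set $\mathcal K$ has Gaussian width $O(\sqrt{\log d})$. For $m\ge2$, the low-$M^*$ estimate [Gordon, 1988] gives a matrix $\Theta$ with $\lfloor m/2\rfloor$ rows such that $\|x\|=O(\sqrt{\log d/m})\|x\|_{\mathcal K}$ on its kernel. Let $y$ minimize $\|y\|_{\mathcal K}$ subject to $\Theta y=\Theta\hat g$. Then
$$\|\hat g-y\|=O\big(\sqrt{\log d/m}\big)\|\hat g\|_{\mathcal K}.$$
For $m=1$, the same bound holds with $y=0$.

Use the remaining $m'=\lceil m/2\rceil$ rows to read a uniformly random set $\mathcal S$ of $m'$ coordinates. The estimator $y+(d/m')(\hat g-y)|_{\mathcal S}$ is unbiased and has second moment $O(1+d\log d/m^2)$. Projected SGD gives the stated error. ∎

## C MISSING DETAILS FROM SECTION 3

*Proof of Corollary 3.1.* For $V\in\mathcal V$, the matrix $V/\kappa$ satisfies the hypothesis of Lemma A.2(2). Hence $\Lambda=O(\kappa R)$ for every $\mathcal C$. For an ellipsoid $\mathcal C=U^\top B_2$, Lemma A.2(1) gives $\Lambda/R\ge\gamma(U)/r(U)$. Thus $\sup_{\mathcal C}\Lambda/R=\Theta(\kappa)$, and Corollary 2.3 applies. We saw in Appendix A that $\kappa(B_1)=1$.

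For the transportation norm, we use the tree embedding of Charikar [2002]. By Fakcharoenphol et al. [2004] and Gupta [2001], there is a random weighted tree on the given points whose distances dominate the metric and exceed it by a factor $O(\log d)$ in expectation.

For a tree edge $uv$, let $\mathcal S_{uv}$ be the side containing $u$. Every signed measure $x$ of total mass zero satisfies

$$x=\sum_{uv}x(\mathcal S_{uv})\operatorname{dist}(u,v)\cdot\frac{\delta_u-\delta_v}{\operatorname{dist}(u,v)}.$$

The coefficients are linear in $x$, and the vectors on the right lie in $\mathcal K$. For $x=\delta_a-\delta_b$, the absolute values of the coefficients sum to at most the tree distance between $a$ and $b$.

Average this identity over the finitely many tree shapes and apply $U$. The resulting factorization has cost $O(\log d)\,r(U)$ at each vertex of $\mathcal K$, and hence on all of $\mathcal K$. Thus $\kappa=O(\log d)$. ∎

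*Proof of Corollary 3.2.* The client writes $\hat g=\|\hat g\|_{\mathcal K}\sum_jp_jx_j$, where $p$ is a probability vector on the $4d$ points $\pm e_i,\pm Oe_i$. It sends $\|\hat g\|_{\mathcal K}$ and an index $j\sim p$. The decoded vector $\|\hat g\|_{\mathcal K}x_j$ is unbiased and has second moment at most 1, so SGD has error $O(1/\sqrt T)$. The lower bound for sketches follows from Theorem 2.2, since $\Lambda=\Theta(\sqrt d)$. ∎
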